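# Estimating Many Hospital-Level Effects under Latent-Class Confounding: Identification, Minimax Rates and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

## Summary

Recovery after hip fracture differs across hospitals, and planners want to know which hospital characteristics are responsible. Fixed-effect analyses of claims data cannot say, because the hospital intercepts absorb every such characteristic. We study this question when the unmeasured hospital effect takes at most $G$ values and class membership depends arbitrarily on $q$ continuous characteristics. No instrument or error distribution is assumed, and hospitals stay small. With $n\ge G$ patients per hospital, at most $\lfloor n/(n-G+1)\rfloor$ coefficient vectors fit the observed law, and this bound is attained. With $n\ge 2G-1$ and $N$ hospitals, the minimax error is $(q/N)^{1/(2G)}+N^{-1/(4G-2)}$, up to a root-logarithmic factor in the first term. The theorem also covers sparse coefficients and separated classes. Thus order $q$ hospitals suffice for any fixed accuracy. In contrast, efficient statistical query algorithms need the precision of $q^{G/2-o(1)}$ hospitals, and a closed-form estimator succeeds once $N\gg q^{2G}$.

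## 1 Introduction

Older adults who survive a hip fracture spend very different numbers of days at home in the following months, and part of the difference lies with the treating hospital. Claims data can be linked to many hospital characteristics, such as capacity, staffing and spending. Knowing which of them matter would help direct resources.

Shen et al. [1] studied this outcome in Medicare claims. They removed hospital-level confounding with one intercept per hospital and handled death by inverse probability weighting. To stabilize inference, they clustered the fitted intercepts on the premise that hospital effects take few distinct values. Their method cannot assess hospital-level factors, and they leave the search for such factors to future work. This article asks how far the latent-class premise can carry that search.

There are three difficulties. First, a hospital's class may depend on its characteristics in any way, so a true effect can be imitated by a change in class membership. Second, hospitals are small. The cohort in [1] averages about seven patients per hospital, so classes cannot be recovered. Lastly, the number of candidate factors may be large.

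The classical approach to cluster-level regressors uses instruments [2]. Grouped fixed effects and fusion methods instead recover the classes, which requires long panels or large gaps between classes [3–5]. Vinas and Amini [6] identify a smooth function under an arbitrary step function, given noiseless data and separated levels. Kitamura and Laage [7] allow covariate-dependent mixing weights, but rely on non-parallel regression functions, whereas ours are parallel. Discrete confounders have also been used in sensitivity analysis for a binary treatment [8]. The closest theory concerns mixtures without covariates. There $2G-1$ moments determine $G$ atoms [9], and the minimax rate is $N^{-1/(4G-2)}$ [10, 11]. For Gaussian mixtures in $q$ dimensions, Doss et al. [12] obtain $(q/N)^{1/4}+N^{-1/(4G-2)}$.

To our knowledge, the cost of dimension under latent-class confounding has not been determined. We determine it up to a logarithmic factor, and its exponent is $1/(2G)$. Confounding can hide an effect from the first $G-1$ moments of the hospital means. A determinant identity shows that the $G$th moment always confines the effect near a subspace of dimension at most $G$. We also count exactly how many answers can remain when hospitals are too small for uniqueness, and we show that computation is a separate obstacle once $G\ge3$.

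Section 2 gives the model, estimators and theorems. Section 3 works through an example, Section 4 relates the results to the Medicare study, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Method

### 2.1 Notation

Let $i$ index hospitals and $j$ patients, and fix a month $k$. The outcome model is
$$Y_{ijk}=X_{ij}^T\beta+H_i^T\gamma+\theta_i+e_{ijk}.\tag{1}$$
Here $X_{ij}$ holds baseline patient covariates, $H_i\in\mathbb R^q$ holds observed hospital factors, and $\theta_i$ is the unmeasured hospital effect. The target is $\gamma$. Let $\mathcal U_i$ denote all hospital-level information, including $H_i$, $\theta_i$ and the size $n_i$. We assume $\mathbb E(e_{ijk}\mid X_{ij},\mathcal U_i)=0$.

As in [1, 13], let $R_{ijk}$ indicate survival, and let $\pi_{ijk}>0$ be the product of the conditional survival probabilities under missingness at random. Put $V_{ij}=R_{ijk}Y_{ijk}/\pi_{ijk}-X_{ij}^T\beta$. Then
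$$\mathbb E(V_{ij}\mid\mathcal U_i)=\mu_i:=H_i^T\gamma+\theta_i.\tag{2}$$
We treat $V_{ij}$ as observed. Estimation of $\beta$ and $\pi$ is addressed after Theorem 2.

Fix $n$, keep the hospitals with $n_i\ge n$, and use $n$ patients from each. Let $N$ be the number of hospitals kept. This selection depends only on $\mathcal U_i$, so (2) holds however informative the hospital size is.

For $r\le n$, let $U_{ir}$ be the average of $V_{ij_1}\cdots V_{ij_r}$ over sets of $r$ distinct patients, with $U_{i0}=1$. For $F(h,z)=\sum_{r\le n}F_r(h)z^r$, write
$$F[i]=\sum_r F_r(H_i)U_{ir}.$$
If patients are independent given $\mathcal U_i$, then $\mathbb E(F[i]\mid\mathcal U_i)=F(H_i,\mu_i)$.

Throughout, $G\ge2$. Let $\mathcal A$ consist of the tuples $A=(a_1\le\dots\le a_G)$ in $[-1,1]$ whose consecutive gaps are at least $\Delta\ge0$. Set $P_A(z)=\prod_g(z-a_g)$. A vector is $s$-sparse if it has at most $s$ nonzero entries, where $1\le s\le q$. Define
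$$d=s\log(eq/s),\qquad \epsilon=\sqrt{d/N},$$
$$r_1=\min\Big\{\epsilon^{1/G},\frac{\epsilon}{\Delta^{2G-2}}\Big\},\qquad r_2=\min\Big\{N^{-1/(4G-2)},\frac{N^{-1/2}}{\Delta^{2G-2}}\Big\}.$$
The dense case is $s=d=q$. For a polynomial $w$ on $\mathbb R^q$, $\|w\|$ is its $L^2$ norm under $N(0,I_q)$.

### 2.2 Existing method

**Profile least squares.** One intercept per hospital absorbs all of $\mu_i$, so the fit in [1] does not determine $\gamma$.

**Regression on hospital factors.** Regressing fitted intercepts on $H_i$ estimates $\gamma+\operatorname{Var}(H)^{-1}\operatorname{Cov}(H,\theta)$.

**Clustering with regression.** Joint K-means fits have a fixed misclassification rate when hospital size is fixed. They generally converge to a pseudo-true value [3].

### 2.3 Proposed method

Our estimators use the identity
$$P_A(\mu_i-H_i^T\gamma)=0,\tag{3}$$
which holds in every class. Suppose $n\ge2G-1$. Following the plan of [12], we reduce dimension and then solve a low-dimensional problem. The reduction in [12] uses a covariance matrix, which can carry no information about $\gamma$ here. Below, $C_0,\dots,C_4$ are suitably large constants.

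**Step 1: screening.** Divide half of the hospitals into $\lceil C_0d\rceil$ equal blocks, and estimate expectations by medians of block means [14]. Let $\mathcal W$ contain the polynomials of degree at most $G(G+1)$ in at most $G+1$ linear forms with $s$-sparse coefficients. Consider
$$F(h,z)=w(h)\,z^jP_{A'}(z-h^T\gamma'),\qquad w\in\mathcal W,\quad 0\le j\le G-1.\tag{4}$$
Retain an $s$-sparse $\gamma'$ in the unit ball if, for some $A'\in\mathcal A$, every estimate of $\mathbb EF[i]$ is at most $C_1\epsilon\|w\|$ in absolute value. Call the retained set $\Gamma_1$. It is compact.

Choose $\gamma_1,\dots,\gamma_G\in\Gamma_1$ in turn, each as far as possible from the span of its predecessors. Let $\mathcal S$ be their span.

**Step 2: elimination.** Put $\tau=C_2\epsilon^{1/G}\sqrt{\log(e/\epsilon)}$. Take $\gamma'$ in the unit ball of $\mathcal S$ and $A'\in\mathcal A$. A *test* of $(\gamma',A')$ is a function
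$$F(h,z)=1\{u^Th\in I\}\,Q(z-h^T\gamma'),\qquad Q(z)=\pm\prod_{l=1}^m(z-c_l),\tag{5}$$
where $u\in\mathcal S$, $I$ is an interval, $m\le2G-1$ and $|c_l|\le C_4$. We require $Q\le0$ within distance $\tau$ of $A'$. Retain $\gamma'$ if, for some $A'$, every test has mean at most $C_3(N^{-1/2}+\epsilon^2)$ over the other half of the hospitals.

The estimator $\hat\gamma$ is any point of $\Gamma_1$ if $\epsilon/\Delta^{2G-2}\le\tau+r_2$. Otherwise it is any point retained in Step 2. If the relevant set is empty, $\hat\gamma=0$.

**A closed-form alternative.** We can instead linearize (3), as in generalized principal component analysis [15]. Let $W(h,z)$ list the functions $\mathsf h_\alpha(h)z^r$ with $r\le G-1$ and $|\alpha|+r\le G$, where $\mathsf h_\alpha$ are the orthonormal Hermite polynomials. Then $P_A(z-h^T\gamma)=z^G-W^Tb$ for a vector $b$. The entries of $b$ at $h_1z^{G-1},\dots,h_qz^{G-1}$ form $G\gamma$. Set
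$$\tilde b=\Big\{\sum_i(WW^T)[i]\Big\}^{-1}\sum_i(Wz^G)[i],\tag{6}$$
and let $\tilde\gamma$ be the corresponding entries of $\tilde b/G$.

### 2.4 Asymptotic properties

We use four assumptions, with a constant $K\ge1$.

1. Hospitals are independent and identically distributed. Given $\mathcal U_i$, the $V_{ij}$ are independent, satisfy (2), and have $\mathbb E(V_{ij}^2\mid\mathcal U_i)\le K(1+\mu_i^2)$.
2. $H_i$ has a density, and $\theta_i$ takes at most $G$ values.
3. $\gamma$ is $s$-sparse with $\|\gamma\|\le1$, and the values of $\theta_i$ are among the entries of some $A\in\mathcal A$.
4. $\mathbb E\exp\{(u^TH_i)^2/K^2\}\le2$ for unit vectors $u$. Every projection of $H_i$ onto a subspace of dimension at most $G+1$ has density at most $K$.

Nothing restricts the dependence of $\theta_i$ on $H_i$. Classes may be rare or empty, and error laws may differ across hospitals. Assumption 4 covers, for example, independent centered sub-Gaussian coordinates with bounded densities [16].

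The *identified set* consists of the vectors $\gamma$ for which some model satisfying Assumptions 1 and 2 yields the observed law of $(H_i,V_{i1},\dots,V_{in})$.

**Theorem 1.** *If $n\ge G$, the identified set has at most*
$$L(n,G)=\Big\lfloor\frac{n}{n-G+1}\Big\rfloor$$
*elements, and some observed law attains this number. If $n<G$, there is an observed law whose identified set contains an open ball.*

The count is $G$ at $n=G$, and it falls to one exactly at $n=2G-1$.

Let $\mathcal R$ be the infimum of the radii $r$ for which some estimator has error at most $r$ with probability at least $0.9$, in every model satisfying Assumptions 1–4. From now on, positive constants $c,C$ depend only on $(G,n,K)$ and may change between lines.

**Theorem 2.** *There are $K_0(G)$ and $\Delta_0(G)>0$ such that, for $n\ge2G-1$, $K\ge K_0$, $0\le\Delta\le\Delta_0$ and $d\le N$,*
$$c\,(r_1+r_2)\ \le\ \mathcal R\ \le\ C\min\Big\{\frac{\epsilon}{\Delta^{2G-2}},\ \epsilon^{1/G}\sqrt{\log(e/\epsilon)}+r_2\Big\}.$$
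*The upper bound is attained by $\hat\gamma$ and is at most $C\{r_1\sqrt{\log(e/\epsilon)}+r_2\}$. The lower bound holds already with normal errors.*

Without separation, accuracy $\delta$ therefore requires and is achieved by
$$N\approx \frac{d}{\delta^{2G}}+\frac1{\delta^{4G-2}}$$
hospitals, up to a factor $\log^G(e/\delta)$ in the first term. Dimension is essentially free until $d$ reaches $N^{(G-1)/(2G-1)}$. With fixed $\Delta>0$ the rate is $\sqrt{d/N}$, as in sparse regression with observed classes.

The upper bound persists if (2) holds only up to an error $KN^{-1/2}(1+|\mu_i|)$. This allows $\beta$ and the survival model to be fitted at rate $N^{-1/2}$ on separate hospitals, when their predictors are bounded and $\pi$ is bounded away from zero.

The estimator $\hat\gamma$ requires an expensive search. To study computation, let $\mathcal M_0$ be the models satisfying Assumptions 1–4 with $s=q$, $\Delta=1/K$ and two further properties. Each class has probability at least $1/K$, and the density of $H_i$ is at most $K$ times the standard normal density. Theorem 2 gives error $C\sqrt{q/N}$ on $\mathcal M_0$.

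A *statistical query algorithm* adaptively chooses functions of one hospital's data with values in $[-1,1]$. It receives their expectations up to an adversarial error $\zeta$, which represents the precision of $\zeta^{-2}$ hospitals [17].

**Theorem 3.** *Let $n\ge2G-1$ and $K\ge K_0(G)$.*

*(a) In any fixed model satisfying Assumptions 1–4 with $G$ distinct classes of positive probability,*
$$\sqrt N(\tilde b-b)\Rightarrow N(0,\Sigma^{-1}\Omega\Sigma^{-1}),$$
*where $\Sigma=\mathbb E(WW^T)[i]$ and $\Omega=\operatorname{Var}\big(\{WP_A(z-h^T\gamma)\}[i]\big)$.*

*(b) If $q^{2G}/N\to0$, then $\|\tilde\gamma-\gamma\|=O_P(\sqrt{q^G/N})$ uniformly on $\mathcal M_0$.*

*(c) There is $\delta(G)>0$ such that the following holds for each $\kappa\in(0,1/2)$ and all large $q$. Suppose a statistical query algorithm has error at most $\delta(G)$ with probability at least $2/3$ throughout $\mathcal M_0$. Then $\zeta^{-2}\ge cq^{G(1/2-\kappa)}$, or it makes at least $\exp(cq^{2\kappa})$ queries.*

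Part (c) adapts the hidden-direction construction of Diakonikolas, Kane and Stewart [18].

## 3 Illustration

Let $G=2$, let $H$ be uniform on $[0,1]$, and let $\theta\in\{0,1/2\}$ and $V_{ij}\in\{-1,1\}$. Compare two models:
$$\gamma=0,\quad\Pr(\theta=\tfrac12\mid H)=\tfrac12+\tfrac H4;\qquad\quad \gamma=\tfrac14,\quad\Pr(\theta=\tfrac12\mid H)=\tfrac12-\tfrac H4.$$
In both, $\mu$ has conditional mean $1/4+H/8$ and conditional variance $(4-H^2)/64$. Two patients per hospital therefore have the same joint law under the two models. Least squares converges to $1/8$, which is wrong in both.

The third central moments have opposite signs, so a third patient resolves the ambiguity. Estimator (6) regresses $\mu^2$ on $1,H,H^2,\mu,\mu H$, using unbiased estimates of all cross-products, and halves the coefficient of $\mu H$.

## 4 Implications for the real data application

Shen et al. report two latent patterns among small and medium hospitals and five among large ones. The table gives the largest possible identified set for those class counts.

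| Patients per hospital | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $G=2$ | 2 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| $G=5$ | ∞ | ∞ | ∞ | 5 | 3 | 2 | 2 | 1 |

Hospitals of realistic size can thus identify hospital-level effects. Precision is the harder constraint: without separation, the worst-case rate is no faster than $N^{-1/6}$ for two classes and $N^{-1/18}$ for five. These class counts are only indicative, since they were obtained without first removing $H_i^T\gamma$. We have not analyzed the claims data.

## 5 Discussion

Latent classes make hospital-level effects estimable without instruments and without classifying any hospital. The number of classes governs the required hospital size, the cost of dimension and the cost of computation.

Several limitations remain. First, Theorem 2 leaves a factor $\sqrt{\log(e/\epsilon)}$ open. Second, the exponent of $q$ for efficient methods is only placed between $G/2$ and $2G$. Its lower bound concerns statistical query algorithms and uses a non-normal design. Third, the factors must be continuous, because a discrete factor can be absorbed into the classes. Fourth, the class structure must be exact and $G$ must be a valid upper bound. Lastly, $\gamma$ has a causal meaning only if (1) is a structural model.

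## Supplementary Material

We drop the hospital index where possible. Write $\mathcal P_m$ for the real polynomials in $z$ of degree at most $m$, and $\phi$ for the standard normal density.

### S1 Proof of Theorem 1

Let $n\ge G$ and $r=n-G+1$. The map
$$\ell\mapsto g_\ell,\qquad g_\ell(t)=\ell\{(z-t)^n\},$$
is a linear bijection from functionals on $\mathcal P_n$ to polynomials in $t$ of degree at most $n$. Differentiation shows that $\ell$ annihilates $(z-t_0)^G\mathcal P_{r-1}$ if and only if $g_\ell$ has a zero of order at least $r$ at $t_0$. This is classical apolarity [19].

**The bound.** The observed law determines the functionals
$$\ell_h(z^m)=\mathbb E(V_1\cdots V_m\mid H=h)=\mathbb E(\mu^m\mid H=h),\qquad m\le n.$$
Suppose distinct $\gamma_1,\dots,\gamma_L$ are compatible with it. Let $P_l$ be monic of degree $G$ and vanish at the class values of model $l$. Then $\ell_h(1)=1$, and $\ell_h$ annihilates
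$$z^jP_l(z-h^T\gamma_l),\qquad j<r,\quad l\le L.$$
These polynomials therefore fail to span $\mathcal P_n$ for $h$ in a set of positive Lebesgue measure. The minors of their coefficient matrix are polynomials in $h$, so they fail to span for every $h$.

Choose $h$ with distinct $t_l=h^T\gamma_l$. Replace $(h,z)$ by $(\lambda h,\lambda z)$, divide by $\lambda^{G+j}$, and let $\lambda\to\infty$. The limits $z^j(z-t_l)^G$ also fail to span. A nonzero functional $\ell$ annihilates them, so $g_\ell$ has $L$ zeros of order at least $r$. Hence $Lr\le n$.

**Attainment.** Only $G\le n\le2G-2$ needs proof. Then $r<G$ and $L=\lfloor n/r\rfloor\ge2$.

For a functional $\ell$, define $B_\ell:\mathcal P_G\to\mathbb R^r$ by $B_\ell P=(\ell(z^jP))_{j<r}$. Let $\Pi_\ell$ be the orthogonal projection onto its kernel, in coefficient coordinates. Call a tuple $(\ell,Q_1,\dots,Q_L)$, with $Q_l\in\mathcal P_G$, *free* if $B_\ell$ is onto and the $Lr$ polynomials $z^j\Pi_\ell Q_l$, $j<r$, are linearly independent. Where $B_\ell$ is onto, $\Pi_\ell$ is rational in $\ell$. Freeness is thus the nonvanishing of a polynomial, and free tuples are dense if one exists.

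Take $Q_l=(z-l)^G$ and $g_\ell(t)=\prod_{l\le L}(t-l)^r$. Then $B_\ell Q_l=0$. The $z^jQ_l$ are independent because $Lr\le n+1$ Hermite interpolation conditions are independent.

If $B_\ell$ were not onto, a nonzero $S\in\mathcal P_{r-1}$ would satisfy $\ell(S\mathcal P_G)=0$. Some combination $P$ of the coprime polynomials $Q_1,Q_2$ has degree $G$ and is coprime to $S$. Counting dimensions gives $\mathcal P_n=S\mathcal P_{G-1}\oplus P\mathcal P_{r-1}$. Then $\ell=0$, a contradiction. So this tuple is free.

Now let $\ell^0$ average over $G$ distinct points of $(-1/2,1/2)$, and let $P^0$ be monic with those roots. Then $B_{\ell^0}P^0=0$, and $B_{\ell^0}$ is onto because its leading $r\times r$ moment matrix is positive definite. Choose a free tuple close to $(\ell^0,P^0,\dots,P^0)$, scaled so that $\ell(1)=1$. Each $P_l=\Pi_\ell Q_l$ has a set $A_l$ of $G$ real roots close to those of $P^0$.

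Since $\ell(1)=1$, the polynomials $1$ and $z^jP_l$ are linearly independent. For small $t\in\mathbb R^L$, the linear equations
$$\ell_t(1)=1,\qquad \ell_t\{z^jP_l(z-t_l)\}=0\quad(j<r,\ l\le L)$$
therefore have a solution continuous in $t$ that equals $\ell$ at $t=0$. By polynomial division, $\ell_t$ is represented on $\mathcal P_n$ by weights on $A_l+t_l$, for each $l$. These weights are close to $1/G$ and sum to one.

Take $H$ uniform on $[-1,1]^q$, small distinct vectors $\gamma_l$, and $t_l=H^T\gamma_l$. In model $l$, draw $\mu$ from the weights on $A_l+t_l$. Then draw independent $V_j\in\{-1,1\}$ with mean $\mu$. The probabilities $\prod_j(1+v_j\mu)/2$ belong to $\mathcal P_n$ as functions of $\mu$. All $L$ models thus have the same observed law.

**The case $n<G$.** Let $A$ be the roots of $P^0$. For every small $\gamma$, represent $\ell^0$ on $\mathcal P_{G-1}$ by positive weights on $A+H^T\gamma$. The same construction gives one observed law for all such $\gamma$. ∎

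### S2 Upper bound in Theorem 2

We may assume that $\epsilon$ is below a small constant, since otherwise the bound is trivial.

**Lemma 1.** *Let $w$ have degree bounded in terms of $G$ and depend on at most $G+1$ linear forms. Then $\mathbb Ew(H)^4\le C\|w\|^4$. Also $\mathbb E\{1_Bw(H)^2\}\ge c\|w\|^2$ for every event $B$ of probability at least $1/G$.*

*Proof.* Use orthonormal coordinates on the span of the forms. These polynomials form a space of bounded dimension, on which all norms are equivalent. The first claim follows from the tail bound in Assumption 4.

For the second, let $\|w\|=1$. The projection of $H$ lies in a fixed ball with probability at least $1-1/(4G)$. Within that ball, the volume of $\{|w|\le x\}$ tends to zero as $x\to0$, uniformly in $w$ by compactness. The density bound gives $\Pr(|w(H)|\le c)\le1/(2G)$, which proves the claim. ∎

On these spaces, multiplication and unit directional derivatives are also bounded operations for $\|\cdot\|$.

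**Lemma 2.** *With probability at least $0.95$, $\gamma\in\Gamma_1$, and every pair $(\gamma',A')$ passing Step 1 satisfies*
$$|\mathbb E\{w(H)\mu^jP_{A'}(\mu-H^T\gamma')\}|\le C\epsilon\|w\|\qquad(w\in\mathcal W,\ j<G).\tag{S1}$$

*Proof.* Let $\|w\|=1$. We have $\mathbb E(U_r^2\mid\mathcal U)\le C(1+\mu^2)^r$, so Lemma 1 gives $\mathbb EF[i]^2\le C$ for (4). By Chebyshev's inequality, a block mean errs by more than $C\sqrt{C_0}\,\epsilon$ with probability at most $1/8$.

Fix the supports of the $G+2$ sparse vectors in (4). A block mean minus a threshold is then a polynomial of bounded degree in $p=O(s)$ real parameters. Warren's bound [20] says that $B\ge p$ such polynomials have at most $(CB/p)^p$ sign patterns. There are at most $e^{(G+2)d}$ choices of supports. The events that a block mean lies above, or below, a threshold thus form classes of VC dimension at most $Cd$.

For large $C_0$, the VC inequality shows that, with probability $0.95$, all their empirical frequencies are within $1/8$ of their probabilities. All medians then have error at most $C_1\epsilon$, for suitable $C_1$. Both claims follow, using (3) for the first. ∎

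We work on this event from now on.

**Lemma 3.** *Every point of $\Gamma_1$ is within $C\epsilon^{1/G}$ of $\mathcal S$.*

*Proof.* Continue the greedy selection to $\gamma_{G+1}$. Let $d_l$ be the distance of $\gamma_l$ from the span of its predecessors. These distances are nonincreasing, and we must bound $d_{G+1}$. Assume it is positive.

In the Gram–Schmidt basis, the matrix with columns $\gamma_l$ is $\operatorname{diag}(d_l)T$, where $T$ is unit upper triangular. The greedy rule gives $|T_{jl}|\le1$, so $\|T^{-1}\|\le C$. Each $\gamma_l$ is therefore at distance at least $\rho=cd_{G+1}$ from the span of all the others.

Let $P_l$ be the polynomial with which $\gamma_l$ passed Step 1, and put $t_l=h^T\gamma_l$. Form the square matrix whose $l$th row holds the coefficients of $P_l(z-t_l)$ in the basis $1,z,\dots,z^G$. Let $D(h)$ be its determinant, and let $b_l(h)$ be the cofactors of its first column. Then
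$$\sum_{l=1}^{G+1}b_l(h)P_l(z-t_l)=D(h)\qquad\text{for all }z.\tag{S2}$$
The top-degree part of $D$ is a nonzero multiple of $\prod_{l<m}(t_l-t_m)$. Thus $D\ne0$, and $Db_l\in\mathcal W$.

The cofactor $b_l$ does not involve $t_l$. As a polynomial in $t_l$, $D$ has degree at most $G$, and its coefficient of $t_l^G$ is $(-1)^Gb_l$. Let $u_l$ be a unit vector in the span of the $\gamma$'s that is orthogonal to all of them except $\gamma_l$. Then $|u_l^T\gamma_l|\ge\rho$ and
$$\partial_{u_l}^GD=(-1)^GG!\,(u_l^T\gamma_l)^Gb_l.$$
Hence $\|b_l\|\le C\rho^{-G}\|D\|$.

Multiply (S2) by $D$, set $(h,z)=(H,\mu)$ and take expectations. Lemma 1 and (S1) give
$$c\|D\|^2\le\mathbb ED(H)^2\le C\epsilon\sum_l\|Db_l\|\le C\epsilon\rho^{-G}\|D\|^2.$$
So $\rho\le C\epsilon^{1/G}$. ∎

**Separated classes.** Suppose $\Delta>0$. Let $(\gamma',A')$ pass Step 1, and put $\omega=\|\gamma-\gamma'\|$. Choose a class $g$ of probability at least $1/G$, and set $w(h)=P_{A'}\{a_g+h^T(\gamma-\gamma')\}$. Apply (S1) to the terms of
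$$w(h)\prod_{g'\ne g}(z-h^T\gamma-a_{g'})\cdot P_{A'}(z-h^T\gamma').$$
At $(H,\mu)$ this function equals $1\{\theta=a_g\}w(H)^2\prod_{g'\ne g}(a_g-a_{g'})$. Lemma 1 yields $\Delta^{G-1}\|w\|\le C\epsilon$.

Some point of $[a_g-\omega,a_g+\omega]$ is at distance at least $\omega/(2G)$ from $A'$. All but at most one of the entries of $A'$ are at distance at least $\Delta/2$ from that point. Norm equivalence gives $\|w\|\ge c\omega\Delta^{G-1}$. Therefore $\omega\le C\epsilon/\Delta^{2G-2}$.

**Step 2.** Condition on the first half of the data. Each statistic (5) is a combination, with bounded coefficients, of a bounded number of terms. Each term is a slab indicator in $\mathcal S$ times a fixed variable with bounded second moment. Slabs in $\mathcal S$ have bounded VC dimension. By [21, Theorem 2.14.1], the expected supremum of the sampling error is at most $CN^{-1/2}$. With probability $0.95$, all sampling errors are thus at most $CN^{-1/2}$.

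Let $\bar\gamma$ be the projection of $\gamma$ onto $\mathcal S$, and put $\xi=H^T(\gamma-\bar\gamma)$. Lemma 3 and Assumption 4 give $\Pr(|\xi|>\tau)\le2\epsilon^4$ for large $C_2$. By Cauchy–Schwarz, this event contributes at most $C\epsilon^2$ in absolute value to any $\mathbb EF(H,\mu)$. Outside it, $\mu-H^T\bar\gamma$ is within $\tau$ of $A$. Hence $(\bar\gamma,A)$ passes Step 2 for large $C_3$.

Let $(\gamma',A')$ be any passing pair. Put $\omega=\|\bar\gamma-\gamma'\|\le2$. If $\omega>0$, let $u=(\bar\gamma-\gamma')/\omega$. The difference set $A'-A$ has at most $G^2$ points. By Assumption 4, there is a constant $\eta>0$ such that, with probability at least $1/2$, we have both $|u^TH|\le C$ and
$$\operatorname{dist}(\omega u^TH,A'-A)\ge16\eta\omega.$$
Cover $[-C,C]$ by intervals of length $\eta$. The pigeonhole principle gives $x_0\in[-C,C]$ such that
$$\operatorname{dist}(A+\omega x_0,A')\ge16\eta\omega,\qquad\Pr(u^TH\in I)\ge c,\qquad I=[x_0-\eta,x_0+\eta].$$

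Suppose $\eta\omega\ge\tau$. Merge the sets $A+\omega x_0$ and $A'$ in increasing order. Place a root $c_l$ midway between each pair of adjacent points from different sets. There are at most $2G-1$ roots, all bounded by a constant $C_4$. Each is at distance at least $8\eta\omega$ from both sets. Consecutive roots are at least $\Delta/2$ apart. Choose the sign of $Q$ to be negative on $A'$ and positive on $A+\omega x_0$. This defines a test of $(\gamma',A')$.

On the event $\{u^TH\in I,\ |\xi|\le\tau\}$, the point $\mu-H^T\gamma'=\theta+\omega u^TH+\xi$ is within $2\eta\omega$ of $A+\omega x_0$. Its distance from every root is at least $6\eta\omega$. Its distance from all but at most one root is also at least $\Delta/4$. Thus
$$\mathbb EF(H,\mu)\ge c\,\omega\max(\omega,\Delta)^{2G-2}-C\epsilon^2.$$
Since the pair passed, $\omega\max(\omega,\Delta)^{2G-2}\le C(N^{-1/2}+\epsilon^2)$. This gives $\omega\le C(r_2+\epsilon^{1/G})$.

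Including the case $\eta\omega<\tau$, we obtain $\|\gamma'-\gamma\|\le C(\tau+r_2)$. Together with the bound for separated classes, this proves the upper bound.

Finally, an error $KN^{-1/2}(1+|\mu|)$ in (2) changes every normalized expectation above by $O(N^{-1/2})$. Larger $C_1$ and $C_3$ absorb that change. ∎

### S3 Lower bound in Theorem 2

Take $V_j\mid\mathcal U\sim N(\mu,1)$. The following inequality is as in [11].

**Lemma 4.** *Let $\nu,\nu'$ be laws for $\mu$ on $[-2,2]$. Let $m$ be the mean of $\nu'$, and put $D_r=\int(z-m)^r\,d(\nu-\nu')$. The induced laws of $(V_1,\dots,V_n)$ have Kullback–Leibler divergence at most $C\sum_rn^rD_r^2/r!$.*

*Proof.* The statistic $\sqrt n(\bar V-m)$ is sufficient. Its two densities satisfy
$$g(y)-g'(y)=\phi(y)\sum_rn^{r/2}D_r\mathrm{He}_r(y)/r!,$$
where $\mathrm{He}_r$ are the monic Hermite polynomials. Jensen's inequality gives $g'\ge e^{-2n}\phi$. Bound the divergence by $\int(g-g')^2/g'$ and use orthogonality. ∎

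**The term $r_1$.** Let $x_1<\dots<x_G$ be the roots of $\mathrm{He}_G$. Let $\nu_u$ be the signed measure on $\{x_g+u\}$ whose moments of order below $G$ agree with those of $Z\sim N(0,1)$. The measure $\nu_0$ is Gaussian quadrature, which has positive weights. Choose $\eta\in(0,1)$, smaller than half of every gap, so that the weights of $\nu_u$ are bounded below for $|u|\le\eta$. They are Lipschitz in $u$ there.

For $0\le j<G$, divide $z^{G+j}$ by $\mathrm{He}_G(z-u)$. The quotient $S$ has degree $j$ and bounded coefficients, and
$$\int z^{G+j}d\nu_u-\mathbb EZ^{G+j}=-\mathbb E\{\mathrm{He}_G(Z-u)S(Z)\}.$$
Now $\mathrm{He}_G(z-u)=\sum_i\binom Gi(-u)^{G-i}\mathrm{He}_i(z)$, and only $i\le j$ contributes. The moments of order $G+j$ of $\nu_u$ and $\nu_0$ therefore differ by at most $C|u|^{G-j}$. For $r\ge2G$, their $r$th moments differ by at most $C^r|u|$.

Let $\delta=c_1r_1$ with $c_1$ small, and put $\sigma=C\Delta+\sqrt\delta$. For suitable $C$ and small $\Delta_0$ and $c_1$, we have $A=(\sigma x_g)_g\in\mathcal A$ and $\sigma\le1$.

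Take $H\sim N(0,I_q)$. For an $s$-sparse unit vector $v$, set $\gamma=\delta v$ and $t=H^T\gamma$.

- If $|t|\le\eta\sigma$, draw $\mu/\sigma$ from $\nu_{t/\sigma}$.
- Otherwise draw $(\mu-t)/\sigma$ from $\nu_0$.

In both cases $\theta=\mu-t\in A$. The reference model has $\gamma=0$ and $\mu/\sigma\sim\nu_0$, independently of $H$.

For $0\le j<G$ we have $\sigma^{2j}|t|^{G-j}\le|t|^G+\sigma^{2G-2}|t|$. On $|t|\le\eta\sigma$, the moment bounds above thus give
$$|D_r|\le C^r\big(|t|^G+\sigma^{2G-2}|t|\big)\qquad\text{for all }r.$$
Elsewhere the conditional divergence is at most $nt^2/2$, by convexity. That region contributes at most $C\delta^2e^{-c/\delta}\le C\delta^{2G}$, since $t\sim N(0,\delta^2)$ and $\sigma^2\ge\delta$. By Lemma 4, the divergence from the reference model for $N$ hospitals is at most
$$CN(\delta^{2G}+\Delta^{4G-4}\delta^2)\le Cc_1^2d.$$

Standard packing bounds supply $M\ge2$ $s$-sparse unit vectors at mutual distance at least $1/2$, with $\log M\ge cd$. For small $c_1$, all the divergences are below a small multiple of $\log M$. Fano's inequality in the form of [22, Theorem 2.5] then forces error at least $\delta/4$ with probability above $1/2$ in one of these models. Hence $\mathcal R\ge cr_1$.

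**The term $r_2$.** Let $H_1$ be uniform on $[0,1]$, and let the other coordinates be independent standard normals. Put $\delta=c_2r_2$, $b=\max(\Delta,2\delta)$ and $A=(0,b,\dots,(G-1)b)$. Take $c_2$ and $\Delta_0$ small enough that $Gb\le1$.

For $t=\delta H_1>0$, order the interlacing points of $A$ and $A+t$ as $y_0<\dots<y_{2G-1}$. The divided-difference weights
$$w_j=\prod_{l\ne j}(y_j-y_l)^{-1}$$
sum to zero. They are positive on $A+t$ and negative on $A$. Their positive mass is at least $w_1\ge\{t(Gb)^{2G-2}\}^{-1}$.

Normalize the positive and negative parts to probability measures $\nu$ and $\nu'$. Used as conditional laws of $\mu$, they define models with $\gamma=(\delta,0,\dots,0)$ and $\gamma=0$, respectively. The divided difference of $(z-m)^r$ has absolute value at most $\binom r{2G-1}\le2^r$. So $|D_r|\le2^rt(Gb)^{2G-2}$.

By Lemma 4, the total divergence is at most $CN\delta^2b^{4G-4}\le Cc_2^2$. Pinsker's inequality and the two-point testing bound give $\mathcal R\ge cr_2$. Both designs satisfy Assumption 4 for large $K_0$. ∎

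### S4 Proof of Theorem 3

**Part (a).** Suppose $F=W^Tu$ vanishes almost surely at $(H,\mu)$. For each $g$, the polynomial $F_g(h)=F(h,h^T\gamma+a_g)$ then vanishes on a set of positive measure, and hence identically. Since $F$ has degree below $G$ in $z$, it is zero. So $\Sigma$ is positive definite.

Let $\hat\Sigma$ be the average of $(WW^T)[i]$, and let $\bar S$ be the average of $\{WP_A(z-h^T\gamma)\}[i]$. Then $\tilde b-b=\hat\Sigma^{-1}\bar S$. The summands of $\bar S$ have mean zero by (3) and have finite variance. The law of large numbers and the central limit theorem prove (a).

**Part (b).** We use two facts about polynomials $w$ of degree at most $m$ in a standard normal vector $Z$. Hypercontractivity bounds their $L^p$ norms by $(p-1)^{m/2}\|w\|$ for $p\ge2$. The Carbery–Wright inequality [23] gives $\Pr(|w(Z)|\le x\|w\|)\le Cmx^{1/m}$.

Let $F=W^Tu$. The second fact and the density bound in $\mathcal M_0$ give $\Pr(|F_g(H)|\le c\|F_g\|)\le1/(2K)$. Each class has probability at least $1/K$, so
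$$u^T\Sigma u=\sum_g\mathbb E[1\{\theta=a_g\}F_g(H)^2]\ge c\sum_g\|F_g\|^2.$$
Lagrange interpolation gives $F(h,z)=\sum_gF_g(h)L_g(z-h^T\gamma)$. The polynomials $L_g$ have bounded coefficients because $\Delta=1/K$. By Cauchy–Schwarz and hypercontractivity, each coefficient of $z^r$ in $F$ has norm at most $C\sum_g\|F_g\|$. The squares of these norms sum to $\|u\|^2$. Thus $\Sigma\succeq cI$.

The vector $W$ has $p\le Cq^G$ entries. All entries of the summands of $\hat\Sigma$ and $\bar S$ have second moments at most $C$. Therefore $\|\hat\Sigma-\Sigma\|_F=O_P(p/\sqrt N)=o_P(1)$ and $\|\bar S\|=O_P(\sqrt{p/N})$. This proves (b).

**Part (c).** Use $x_g$, $\nu_u$ and $\eta$ from the proof for $r_1$. Draw $Z$ uniformly on $[-\eta,\eta]$, and draw $T\mid Z\sim\nu_Z$. Then $T=x_g+Z$ for a unique $g$.

For a unit vector $v$, let $H$ have coordinate $T$ along $v$ and an independent standard normal component in $v^\perp$. Set
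$$\gamma=v/x_G,\qquad\theta=-x_g/x_G,\qquad\mu=H^T\gamma+\theta=Z/x_G,$$
and add independent standard normal errors to obtain $V=(V_1,\dots,V_n)$. Here $x_G\ge1$, and $T$ has bounded support and bounded density. For large $K_0$, this model $\mathbb P_v$ belongs to $\mathcal M_0$.

Let $\mathbb P_0$ have the same law of $V$, with $H\sim N(0,I_q)$ independent of $V$. The likelihood ratio has the form $L_v=L(v^TH,V)$. It is at most $C\exp(2|\sum_jV_j|)$, so $\mathbb E_0L_v^2\le C$.

Expand $L(t,V)=\sum_jc_j(V)\mathsf h_j(t)$, where $c_j(V)=\mathbb E_v\{\mathsf h_j(T)\mid V\}$. We have $c_0=1$. For $1\le j<G$ we have $c_j=0$, because $\mathbb E\{\mathsf h_j(T)\mid Z\}=0$ and $V$ is independent of $T$ given $Z$. Hermite orthogonality yields
$$|\mathbb E_0(L_v-1)(L_{v'}-1)|=\Big|\sum_{j\ge G}(v^Tv')^j\,\mathbb E_0c_j^2\Big|\le C_*|v^Tv'|^G,\tag{S3}$$
for a constant $C_*$.

Put $\rho=q^{\kappa-1/2}$. Two uniform random unit vectors satisfy $\Pr(|v^Tv'|>\rho)\le2e^{-q\rho^2/2}$. A union bound gives $M=\lfloor\exp(q^{2\kappa}/5)\rfloor$ unit vectors with all pairwise inner products at most $\rho$ in absolute value.

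Suppose $\zeta^2\ge2C_*\rho^G$. For a query $\psi$, let $B$ be the set of these vectors with $\mathbb E_v\psi-\mathbb E_0\psi>\zeta$. Cauchy–Schwarz and (S3) give
$$\zeta^2|B|^2\le\mathbb E_0\Big\{\sum_{v\in B}(L_v-1)\Big\}^2\le C_*|B|+C_*\rho^G|B|^2.$$
So $|B|\le\rho^{-G}$. The same holds for deviations of the opposite sign.

Let the oracle answer $\mathbb E_0\psi$ whenever that answer is allowed, and fix the algorithm's random choices. With $J$ queries, the algorithm has the same output for all but $2J\rho^{-G}$ of the vectors. For large $q$, that output is within $\delta(G)=1/(2x_G)$ of at most one vector $v/x_G$. The success probability averaged over $v$ is thus at most $(1+2J\rho^{-G})/M$. Success probability $2/3$ forces $J\ge\exp(cq^{2\kappa})$. ∎
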